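# The exact worst-case rate of proximal methods for hypomonotone operators over reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider point-to-set operators in an arbitrary reflexive Banach space which are maximal hypomonotone near one of their zeroes, and proximal methods whose subproblems are built on the duality mapping. From a starting point close enough to that zero, an anchored method reaches a residual of at most $R/s_N^2$ after $N$ exact steps. Here $R$ is the initial distance to the solution set and $s_N$ is given by a recursion that does not involve the space. For a constant proximal parameter $\gamma$, one has $s_N^2\sim\gamma N/2$. For every $N$, no deterministic method using the same subproblems has a better bound valid in all reflexive spaces, and in no infinite dimensional reflexive space can it gain more than a factor 2. A second method accepts constant relative errors and, for bounded nonsummable parameters, has asymptotically the same bound. It converges strongly to the nearest zero when the norm is strictly convex and Kadec–Klee, which can always be arranged by renorming.

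**Key words:** hypomonotone operator, proximal point algorithm, anchoring, relative error, strong convergence, oracle complexity.

## 1 Introduction

Let $B$ be a reflexive real Banach space and $T:B\to\mathcal P(B^*)$ a point-to-set operator. The problem studied here is

$$\text{find } z\in B \text{ with } 0\in T(z).$$

We measure the quality of a pair $(z,v)$ with $v\in T(z)$ by its *residual* $\|v\|_*$.

For a maximal monotone operator with zeroes in a Hilbert space, the proximal point algorithm converges weakly [25], though not always strongly [10]. Pennanen [24] showed that local convergence survives when $T^{-1}+\rho I$ is only locally maximal monotone. Inexact versions followed in [14, 4], and [3] treats other nonmonotone classes in Hilbert spaces.

Gárciga Otero and Iusem [8] carried this theory to Banach spaces. They call $T$ $(f,\rho)$-hypomonotone when $T^{-1}+\rho f_*'$ is monotone, where $f_*$ is the conjugate of a regularizing function $f$. Their main result [8, Theorem 3] concerns two hybrid methods with relative errors and parameters bounded away from zero. It states that, under local maximal hypomonotonicity, sequences started near the solution set are bounded and have only zeroes as weak accumulation points. The theorem imposes six conditions, H1–H6, on $f$. Condition H2 makes $f$ uniformly convex on bounded sets, so that $B$ must be superreflexive [1], and H5 is verified in [8] only for $\ell_p$ and $L^p$ with $1<p\le2$. The theorem gives neither a rate nor convergence of the whole sequence.

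Stronger conclusions are known in more special settings. Strongly convergent proximal methods for monotone operators in Banach spaces appear in [9, 17], under uniform convexity assumptions and without rates. In finite dimension, Laude and Patrinos [18] prove subsequential convergence for the operators of [8]. They use subproblems in which the displacement is a function of the residual, and we use subproblems of that kind as well.

In Hilbert spaces, Halpern's device of anchoring at the starting point [12] yields the residual $R/(\gamma N)$ after $N$ resolvent evaluations with parameter $\gamma$, where $R$ is the initial distance to the zeroes [16, 20]. Park and Ryu [23] proved that this is exactly optimal. Anchored extragradient and proximal schemes in the Hilbertian setting are studied in [31, 29, 2, 15]. For convex minimization, averaging with the starting point before a non-Euclidean proximal step is used in [22]. Rates of order $1/N$ are also known for nonexpansive maps in normed spaces [26, 19]. These do not apply here, because resolvents of monotone operators from $B$ to $B^*$ need not be nonexpansive.

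In this paper we strengthen [8, Theorem 3] and determine the best rate available over all reflexive spaces. After the preliminaries of Section 2, we present in Section 3 an exact anchored method with residual at most $R/s_N^2$. The number $s_N$ depends only on the proximal parameters $\gamma_1,\dots,\gamma_N$, and $s_N^2\ge\Gamma_N/2$, where $\Gamma_N=\gamma_1+\dots+\gamma_N$. Section 4 gives a method with constant relative errors. Assuming $\Gamma_N\to\infty$, its residual is at most $(2+o(1))R/\Gamma_N$, and it converges strongly if the norm is strictly convex and Kadec–Klee.

In Section 5 we show that all this remains true, for nearby starting points, when $T$ is maximal hypomonotone only near a single zero. This covers every operator admitted in [8, Theorem 3], in every reflexive space, with no counterpart of H1–H3, H5 or H6. The algorithms differ from those of [8], as they must for strong convergence, in view of [10].

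Section 6 shows that $R/s_N^2$ is exactly the best bound over all reflexive spaces for deterministic methods based on these subproblems. With constant parameters, the cost of leaving Hilbert space is therefore asymptotically a factor 2 in the worst case. We know of no earlier determination of this value.

## 2 Preliminaries

Throughout, $B$ is a reflexive real Banach space, with no smoothness or convexity assumption on its norm unless stated. We identify operators with their graphs. Put $h(x)=\frac12\|x\|^2$, and let

$$J_*(v)=\{d\in B:\ \langle d,v\rangle=\|v\|_*^2=\|d\|^2\}$$

be the duality mapping of $B^*$. Its values are nonempty and convex. The Fenchel–Young gap

$$\Delta(d,v)=\tfrac12\|d\|^2+\tfrac12\|v\|_*^2-\langle d,v\rangle$$

vanishes exactly when $d\in J_*(v)$. It satisfies $\Delta(td,tv)=t^2\Delta(d,v)$ for $t\in\mathbb R$, and

$$\tfrac12(\|d\|-\|v\|_*)^2\le\Delta(d,v)\le\tfrac12(\|d\|+\|v\|_*)^2. \tag{1}$$

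For a smooth and strictly convex norm, $\Delta(d,v)$ is the Bregman distance $D_h(d,J_*(v))$.

The norm is *Kadec–Klee* if weak convergence of $x^k$ to $x$, together with $\|x^k\|\to\|x\|$, implies strong convergence. Every reflexive space has an equivalent locally uniformly convex norm [30], and such a norm is strictly convex and Kadec–Klee.

We use three standard facts. In the first two, $M\subset B\times B^*$ is maximal monotone.

**F1.** For all $w\in B$ and $\gamma>0$ there exists $(x,v)\in M$ with $w\in x+\gamma J_*(v)$. This is Rockafellar's surjectivity theorem, in the form valid for any norm [27, Theorem 10.6].

**F2.** The set $M^{-1}(0)$ is closed and convex. If $(x^k,v^k)\in M$, $x^k\to x$ weakly and $v^k\to0$ strongly, then $0\in M(x)$.

**F3.** If real sequences satisfy $a_k\le(1-\lambda_k)a_{k-1}+\lambda_kc_k$, with $\lambda_k\in[0,1]$ and $\sum\lambda_k=\infty$, then $\limsup a_k\le\limsup c_k$. Indeed, for $c>\limsup c_k$ we eventually have $(a_k-c)_+\le(1-\lambda_k)(a_{k-1}-c)_+$.

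## 3 $G$-hypomonotonicity and the exact method

Fix a map $G:B^*\to B$ with $G(0)=0$ which is norm continuous at $0$.

**Definition 1.** *The Yosida regularization of $T$ with respect to $G$ is*

$$T_G=(T^{-1}+G)^{-1}=\{(z+G(v),v):(z,v)\in T\}.$$

*We call $T$ $G$-hypomonotone if $T_G$ is monotone, and maximal $G$-hypomonotone if $T_G$ is maximal monotone.*

For $G=\rho f_*'$ these are the notions of [8, Definition 1 and Lemma 1], and we follow [24, 8] in working with the regularization. The map $(z,v)\mapsto(z+G(v),v)$ is a bijection of $B\times B^*$ that fixes each point of $B\times\{0\}$. Hence $T$ and $T_G$ have the same set $S$ of zeroes, and every $G$-hypomonotone operator has a maximal $G$-hypomonotone extension.

The *proximal subproblem* with center $w\in B$ and parameter $\gamma>0$ is

$$\text{find }(z,v)\in T\ \text{ with }\ w\in z+G(v)+\gamma J_*(v). \tag{2}$$

By F1, it is solvable when $T$ is maximal $G$-hypomonotone. If $J_*$ is single valued and $G=\rho J_*$, then (2) reads $0\in(\rho+\gamma)T(z)+J_*^{-1}(z-w)$, which is a resolvent equation for $T$ itself.

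Given positive parameters $\{\gamma_k\}_{k\ge1}$, set $\Gamma_k=\gamma_1+\dots+\gamma_k$, $s_0=0$ and

$$s_k=\max_{a\le\sqrt{\gamma_k}}\Big\{a+s_{k-1}\Big(1-\frac{a^2}{\gamma_k}\Big)\Big\}=
\begin{cases}s_{k-1}+\dfrac{\gamma_k}{4s_{k-1}}&\text{if }\gamma_k<4s_{k-1}^2,\\[2mm] \sqrt{\gamma_k}&\text{otherwise.}\end{cases} \tag{3}$$

In the first case $s_k^2-s_{k-1}^2=\gamma_k/2+\gamma_k^2/(16s_{k-1}^2)$. In both cases $\gamma_k/2\le s_k^2-s_{k-1}^2\le\gamma_k$, so $\Gamma_k/2\le s_k^2\le\Gamma_k$. If $\{\gamma_k\}$ is bounded and $\Gamma_k\to\infty$, then $s_k^2/\Gamma_k\to1/2$. For $\gamma_k\equiv\gamma$, summing the increments gives

$$\frac{k+1}{2}\le\frac{s_k^2}{\gamma}\le\frac{k+1}2+\frac{\ln k}{8}.$$

**Algorithm 1.** Choose $x^0\in B$. For $k\ge1$, let $\alpha_k=\min\{1,\,2\gamma_k/(4s_{k-1}^2+\gamma_k)\}$.

1. Put $w^k=\alpha_kx^0+(1-\alpha_k)x^{k-1}$, and find a solution $(z^k,v^k)$ of (2) with center $w^k$ and parameter $\gamma_k$.
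2. Put $x^k=z^k+G(v^k)$.

The following lemma serves for both of our algorithms. We set $v^0=0$.

**Lemma 1.** *Let $T$ be $G$-hypomonotone with $S\ne\emptyset$, and let $R=\operatorname{dist}(x^0,S)$. Suppose that $\alpha_k\in(0,1]$, $\alpha_1=1$, and that for $k\ge1$*

$$(x^k,v^k)\in T_G,\qquad x^k=\alpha_kx^0+(1-\alpha_k)x^{k-1}-\gamma_kd^k.$$

*Put $\tau_k=\gamma_k/\alpha_k$, $y^k=x^k-x^0$ and $b^k=-\tau_kd^k$. Then, for $k\ge1$,*

$$y^k=(1-\alpha_k)y^{k-1}+\alpha_kb^k, \tag{4}$$

$$\langle y^k-b^k,v^k\rangle\le(1-\alpha_k)\langle y^{k-1}-b^k,v^{k-1}\rangle, \tag{5}$$

$$\langle y^k,v^k\rangle\ge-R\|v^k\|_*. \tag{6}$$

*Proof.* Identity (4) restates the recursion. It gives

$$y^k-b^k=(1-\alpha_k)(y^{k-1}-b^k),\qquad x^{k-1}-x^k=\alpha_k(y^{k-1}-b^k).$$

For $k=1$ both sides of (5) vanish. For $k\ge2$, the second identity and monotonicity of $T_G$ yield $\langle y^{k-1}-b^k,v^k-v^{k-1}\rangle\le0$. Multiplying by $1-\alpha_k$ and using the first identity, we get (5).

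For $\bar x\in S$, monotonicity gives $\langle y^k,v^k\rangle\ge\langle\bar x-x^0,v^k\rangle\ge-\|\bar x-x^0\|\,\|v^k\|_*$, and (6) follows. $\square$

**Theorem 1.** *Let $T$ be maximal $G$-hypomonotone with $S\neq\emptyset$, and let $R=\operatorname{dist}(x^0,S)$. Then Algorithm 1 is well defined, and*

*i) for all $k\ge1$, $\ \|v^k\|_*\le R/s_k^2$ and $\|x^k-x^0\|\le2R$;*

*ii) if $\Gamma_k\to\infty$, then $x^k-z^k\to0$ strongly and every weak accumulation point of $\{x^k\}$ lies in $S$.*

*Proof.* The steps exist by F1, and Lemma 1 applies with $d^k\in J_*(v^k)$. Writing $r_k=\|v^k\|_*$, we have $\langle b^k,v^k\rangle=-\tau_kr_k^2$ and $\|b^k\|=\tau_kr_k$. We prove by induction that

$$\langle y^k,v^k\rangle\le-s_k^2r_k^2. \tag{7}$$

If $\gamma_k\ge4s_{k-1}^2$, as happens for $k=1$, then $\alpha_k=1$, $y^k=b^k$ and $\tau_k=s_k^2$, so (7) holds. Otherwise (3) gives

$$\tau_k=2s_{k-1}s_k,\qquad 1-\alpha_k=\frac{2s_{k-1}-s_k}{s_k}.$$

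By (5) and the inductive hypothesis,

$$\begin{aligned}\langle y^k,v^k\rangle&\le-\tau_kr_k^2+(1-\alpha_k)\big(2s_{k-1}s_kr_{k-1}r_k-s_{k-1}^2r_{k-1}^2\big)\\&\le-\tau_kr_k^2+(1-\alpha_k)s_k^2r_k^2=-s_k^2r_k^2.\end{aligned}$$

This proves (7), and (6) then gives $r_k\le R/s_k^2$. Since $\tau_k\le2s_k^2$, we get $\|b^k\|\le2R$, and (4) yields $\|y^k\|\le2R$.

If $\Gamma_k\to\infty$, then $v^k\to0$ and $x^k-z^k=G(v^k)\to0$. The last assertion is F2 applied to $T_G$. $\square$

## 4 An inexact version of the method

In this section $\Gamma_k\to\infty$. We fix a relative error constant $\sigma\in[0,1)$ and a nonincreasing sequence $\{\delta_k\}$ such that

$$0<\delta_k<1-\sigma,\qquad\delta_k\to0,\qquad\sum_{k}\delta_k\frac{\gamma_k}{\Gamma_k}=\infty. \tag{8}$$

Two applications of the Abel–Dini theorem show that $\delta_k=\frac{1-\sigma}{2}\big(\sum_{j\le k}\gamma_j/\Gamma_j\big)^{-1}$ is always a possible choice.

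Let $\tau_0=0$, and let $\tau_k$ be the larger root of

$$\tau^2-(\tau_{k-1}+\gamma_k)\tau+\delta_k\gamma_k\tau_{k-1}=0.$$

The left side is nonpositive at $\tau_{k-1}$ and at $\gamma_k$, so $\tau_k\ge\max\{\tau_{k-1},\gamma_k\}$. Also $\tau_1=\gamma_1$. Put $\alpha_k=\gamma_k/\tau_k\in(0,1]$ and $\kappa_k=1-\delta_k\alpha_k$. Dividing the equation by $\tau_k$ gives

$$(1-\alpha_k)\tau_k=\kappa_k\tau_{k-1},\qquad(1-\delta_k)\gamma_k\le\tau_k-\tau_{k-1}\le\gamma_k. \tag{9}$$

Hence $(1-\delta_1)\Gamma_k\le\tau_k\le\Gamma_k$, $\tau_k/\Gamma_k\to1$ and $\sum\delta_k\alpha_k=\infty$.

**Algorithm 2.** Choose $x^0\in B$ and set $v^0=0$. For $k\ge1$:

1. Put $w^k=\alpha_kx^0+(1-\alpha_k)x^{k-1}$. Find $(z^k,v^k)\in T$ such that $d^k=\gamma_k^{-1}\big(w^k-z^k-G(v^k)\big)$ satisfies
$$\Delta(d^k,v^k)\le\sigma\,\Delta\Big(d^k,\frac{\tau_{k-1}}{\tau_k}v^{k-1}\Big). \tag{10}$$
2. Put $x^k=z^k+G(v^k)$.

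Criterion (10) is modeled on those of [28] and [8, (18)]. It asks that the displacement $d^k$ fit the new residual better, by the fixed factor $\sigma$, than it fits the rescaled old one.

For an illustration, let $B$ be a Hilbert space, $G=0$, $T$ Lipschitz with constant $L$, and $\gamma_kL\le\sqrt\sigma$. Then (10) is met by the single extragradient step $d^k=T(w^k-\gamma_k\tau_{k-1}\tau_k^{-1}v^{k-1})$, $z^k=w^k-\gamma_kd^k$.

We keep the notation of Lemma 1 and define

$$u^k=-\tau_kv^k,\qquad V_k=\tfrac12\|u^k\|_*^2-\langle y^k,u^k\rangle.$$

In Hilbert spaces, $V_k$ is a potential of the type used in [6, 31]. It is also related to the Lyapunov function for perturbed best response dynamics [13]. The next result shows that it can be controlled without an inner product.

**Proposition 1.** *Let $T$ be maximal $G$-hypomonotone with $S\neq\emptyset$, and let $R=\operatorname{dist}(x^0,S)$. Then Algorithm 2 is well defined, and for $k\ge1$*

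$$V_k+(1-\kappa_k)h(b^k)+(\kappa_k-\sigma)\Delta(b^k,u^{k-1})\le\kappa_kV_{k-1}, \tag{11}$$

$$\tfrac12(\|u^k\|_*-R)^2-\tfrac12R^2\le V_k\le0. \tag{12}$$

*Proof.* An exact solution of (2) exists by F1, and it satisfies (10).

Multiplying (5) by $\tau_k$ and using (9), we get

$$\langle b^k-y^k,u^k\rangle\le\kappa_k\langle b^k-y^{k-1},u^{k-1}\rangle.$$

For every $j$ we have $\langle b^k-y^j,u^j\rangle=h(b^k)+V_j-\Delta(b^k,u^j)$. Therefore

$$V_k+(1-\kappa_k)h(b^k)+\kappa_k\Delta(b^k,u^{k-1})-\Delta(b^k,u^k)\le\kappa_kV_{k-1}.$$

Multiplied by $\tau_k^2$, criterion (10) reads

$$\Delta(b^k,u^k)\le\sigma\Delta(b^k,u^{k-1}), \tag{13}$$

and (11) follows.

Since $V_0=0$ and $\kappa_k-\sigma\ge1-\delta_1-\sigma>0$, induction gives $V_k\le0$. By (6), $V_k\ge\frac12\|u^k\|_*^2-R\|u^k\|_*$, which is the left inequality in (12). $\square$

Let $C_\sigma=2(1+\sqrt\sigma)/(1-\sqrt\sigma)$.

**Theorem 2.** *Let $T$ be maximal $G$-hypomonotone with $S\neq\emptyset$, and let $R=\operatorname{dist}(x^0,S)$. Assume $\Gamma_k\to\infty$, $\sigma\in[0,1)$ and (8). Then every run of Algorithm 2 has the following properties.*

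*i) For all $k\ge1$, $\ \|v^k\|_*\le2R/\tau_k$ and $\|x^k-x^0\|\le C_\sigma R$.*

*ii) $\Gamma_k\|v^k\|_*\to R$, $\|x^k-x^0\|\to R$, and $x^k-z^k\to0$ strongly. Every weak accumulation point of $\{x^k\}$ is a point of $S$ nearest to $x^0$.*

*iii) If the norm is strictly convex, the nearest point is unique and $\{x^k\}$, $\{z^k\}$ converge weakly to it. If the norm is also Kadec–Klee, they converge strongly.*

*Proof.* i) By (12), $\|u^k\|_*\le2R$, which is the first bound. From (1) and (13) we then get $\|b^k\|-2R\le\sqrt\sigma(\|b^k\|+2R)$, that is, $\|b^k\|\le C_\sigma R$. The second bound follows from (4).

ii) By (i), $v^k\to0$, so $x^k-z^k\to0$. By F2, all weak accumulation points of the bounded sequence $\{x^k\}$ lie in $S$. Reflexivity and weak lower semicontinuity of the norm give

$$\liminf\|y^k\|\ge R. \tag{14}$$

Put $E_0=0$ and $E_k=V_k+\delta_kh(y^k)$. By (4) and convexity,

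$$\delta_kh(y^k)\le(1-\kappa_k)h(b^k)+\delta_k(1-\alpha_k)h(y^{k-1}).$$

We combine this with (11), and then use $V_{k-1}\le E_{k-1}-\delta_kh(y^{k-1})$, which holds because $\{\delta_k\}$ is nonincreasing. The result is

$$\begin{aligned}E_k&\le\kappa_kV_{k-1}+\delta_k(1-\alpha_k)h(y^{k-1})\\&\le\kappa_kE_{k-1}-(1-\kappa_k)(1-\delta_k)h(y^{k-1}).\end{aligned}$$

Since $\sum(1-\kappa_k)=\infty$ and $\delta_k\to0$, F3 and (14) yield $\limsup E_k\le-R^2/2$. As $V_k\le E_k$, it follows from (12) that

$$V_k\to-\tfrac12R^2,\qquad\|u^k\|_*\to R.$$

In particular $\Gamma_k\|v^k\|_*\to R$.

Because $\kappa_k\to1$, we have $\kappa_kV_{k-1}-V_k\to0$, so (11) forces $\Delta(b^k,u^{k-1})\to0$. By (1), $\|b^k\|\to R$. Now apply F3 to

$$\|y^k\|\le(1-\alpha_k)\|y^{k-1}\|+\alpha_k\|b^k\|,$$

noting that $\sum\alpha_k=\infty$. This gives $\limsup\|y^k\|\le R$, and with (14), $\|y^k\|\to R$. Thus every weak accumulation point of $\{x^k\}$ lies in $S$ at distance at most $R$ from $x^0$.

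iii) The set $S$ is convex by F2, so strict convexity leaves only one nearest point $\hat x$. By (ii), $x^k\to\hat x$ weakly and $\|x^k-x^0\|\to\|\hat x-x^0\|$. For a Kadec–Klee norm this implies strong convergence. The same conclusions hold for $\{z^k\}$, since $x^k-z^k\to0$. $\square$

**Remark 1.** The second method of [8] uses the one-sided criterion [8, (22)]. Its analysis assumes in addition that the errors $e^k$ tend to $0$, and [8] asks whether this assumption is needed. It is.

In the notation of that paper, take $B=\mathbb R$, $f=h$, $T=I$ and $\rho=\rho_k=\gamma_k=1$. Let $x^k=1+2^{-k}$ and $z^k=v^k=x^{k+1}/2$. Then $e^k=\frac12-2^{-k-2}>0$, so the left side of [8, (22)] is negative and the criterion holds. The half-space $H_k$ is $(-\infty,x^{k+1}]$, and the projection of $x^k$ onto it is $x^{k+1}$. Thus $\{x^k\}$ is a run of that method, and its limit $1$ is not a zero.

## 5 Local $G$-hypomonotonicity

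We now restrict the hypothesis on $T$ to a part of its graph, as in [24, 14] and [8, Definition 4].

**Definition 2.** *Let $W\subset B\times B^*$. We say that $T$ is maximal $G$-hypomonotone in $W$ if $T\cap W$ is $G$-hypomonotone, and $T'\cap W=T\cap W$ for every $G$-hypomonotone $T'\supset T\cap W$.*

Suppose that $W$ is a neighborhood of $(\bar x,0)$. By continuity of $G$ at $0$, there exist $\eta,\zeta>0$ such that

$$\|z-\bar x\|\le2\eta,\ \ \|v\|_*\le\zeta\quad\Longrightarrow\quad(z,v)\in W,\ \ \|G(v)\|\le\eta. \tag{15}$$

Our main convergence result follows. For Algorithm 1 we take $\sigma=0$.

**Theorem 3.** *Let $B$ be a reflexive Banach space and $\bar x\in S=T^{-1}(0)$. Let $T$ be maximal $G$-hypomonotone in a neighborhood $W$ of $(\bar x,0)$, and take $\eta,\zeta$ as in (15). Consider Algorithm 1, or Algorithm 2 with parameters as in Theorem 2. Assume that*

$$\|x^0-\bar x\|\le\varepsilon:=\min\Big\{\frac{\eta}{1+C_\sigma},\ \frac{\gamma_1\zeta}{2}\Big\},$$

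*and put $R=\operatorname{dist}(x^0,S)$. Then:*

*a) At every iteration, step 1 has a solution $(z^k,v^k)\in W$, whichever solutions in $W$ were chosen before.*

*b) Every run of Algorithm 1 with $(z^k,v^k)\in W$ for all $k$ satisfies (i) and (ii) of Theorem 1. In particular, $\|v^k\|_*\le R/s_k^2$.*

*c) Every run of Algorithm 2 with $(z^k,v^k)\in W$ for all $k$ satisfies (i)–(iii) of Theorem 2. In particular, $\|v^k\|_*\le2R/\tau_k$. If the norm is strictly convex and Kadec–Klee, the iterates converge strongly to the zero of $T$ nearest to $x^0$.*

*Proof.* Let $\hat T$ be a maximal $G$-hypomonotone extension of $T\cap W$, and let $\hat S=\hat T^{-1}(0)$. By Definition 2, $\hat T\cap W=T\cap W$.

Let $K$ be the closed ball of radius $\varepsilon$ around $x^0$. It contains $\bar x$, and $K\times\{0\}\subset W$ by (15). Hence $S\cap K=\hat S\cap K\ne\emptyset$. So $S$ and $\hat S$ are at the same distance $R\le\varepsilon$ from $x^0$, and they have the same nearest points.

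Consider any run of either algorithm for $\hat T$. Since $s_k^2\ge\gamma_1$ in Algorithm 1 and $\tau_k\ge\gamma_1$ in Algorithm 2, Theorems 1(i) and 2(i) give $\|v^k\|_*\le2\varepsilon/\gamma_1\le\zeta$. They also give

$$\|z^k-\bar x\|\le\|G(v^k)\|+\|x^k-x^0\|+\|x^0-\bar x\|\le\eta+(C_\sigma+1)\varepsilon\le2\eta.$$

Thus $(z^k,v^k)\in\hat T\cap W=T\cap W$ for all $k$.

Conversely, a finite or infinite run for $T$ with pairs in $W$ is a run for $\hat T$. Finite runs for $\hat T$ can always be continued, and the continuation stays in $T\cap W$, which proves (a). Items (b) and (c) are Theorems 1 and 2 applied to $\hat T$. $\square$

**Remark 2.** In [8, Theorem 3], $T$ is maximal $(f,\rho)$-hypomonotone in a set $U\times V$. There $f_*'$ is continuous at $0$ with $f_*'(0)=0$, the set $U$ contains a ball of fixed radius around each point of $S\cap U$, and $V$ is a neighborhood of $0$. So Theorem 3 applies with $G=\rho f_*'$ at every point of $S\cap U$, with a common radius $\varepsilon$.

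The hypothesis on $T$ is unaffected by equivalent renorming. Running Algorithm 2 with a locally uniformly convex norm therefore gives local strong convergence, with residual $O(1/\Gamma_k)$, in every reflexive space.

## 6 Lower bounds

Fix $B$, $G$, $x^0$, $R>0$ and $\gamma_1,\dots,\gamma_N$. An *$N$-step method* is any deterministic rule that chooses each center $w^k$ from these data and the earlier answers $(z^j,v^j)$, $j<k$. It then receives a solution $(z^k,v^k)$ of (2) with center $w^k$ and parameter $\gamma_k$. No linear span condition is imposed on the centers. Define

$$\mathcal E_N(B)=\inf_{\text{methods}}\ \sup\ \frac1R\min_{1\le k\le N}\|v^k\|_*.$$

The supremum is taken over all maximal $G$-hypomonotone operators with a zero within distance $R$ of $x^0$, and over all choices of solutions of (2). These solutions are unique if the norm is smooth and strictly convex.

Passing to $T_G$, translating, and scaling $(x,v)\mapsto(tx,tv)$ show that $\mathcal E_N(B)$ does not depend on $G$, $x^0$ or $R$. We take $G=0$ and $x^0=0$ from now on.

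We construct the operator while the method runs, following the resisting oracle principle [21]. For its use in non-Euclidean convex minimization, see [11]. Call a finite family of pairs $(x^j,v^j)\in B\times B^*$ *admissible* if

$$\langle x^j,v^j\rangle=-1,\qquad\langle x^i,v^j\rangle+\langle x^j,v^i\rangle\le-2\qquad\text{for all }i,j.$$

An admissible family is a monotone set. The next lemma extends such a family by a fixed point argument, in the spirit of Debrunner and Flor [5].

**Lemma 2.** *Let $(x^j,v^j)_{1\le j<k}$ be admissible (possibly empty), $w\in B$ and $\gamma>0$. Let $e\in B^*\setminus\operatorname{span}\{v^1,\dots,v^{k-1}\}$ vanish at $w,x^1,\dots,x^{k-1}$. Then there exist $\mu,\lambda_1,\dots,\lambda_{k-1}\ge0$ and $d\in J_*(v)$, where $v=\mu e+\sum_j\lambda_jv^j$, such that the family remains admissible after adding $(w-\gamma d,v)$, and*

$$(1-t)^2\le\gamma\mu\langle d,e\rangle,\qquad\text{where } t=\sum_j\lambda_j. \tag{16}$$

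*Proof.* For $\xi=(\mu,\lambda)\in\mathbb R^k_+$, define $v$ and $t$ as in the statement. For $d\in J_*(v)$, put $x=w-\gamma d$ and

$$\phi_0=-1-\langle x,v\rangle=\gamma\|v\|_*^2-\langle w,v\rangle-1,\qquad\phi_j=-2-\langle x,v^j\rangle-\langle x^j,v\rangle\quad(1\le j<k).$$

Let $F(\xi)\subset\mathbb R^k$ be the set of vectors $\phi$ obtained as $d$ ranges over $J_*(v)$. The map $F$ has nonempty convex values and is bounded on bounded sets. Its graph is closed, because $B$ is reflexive and the graph of $J_*$ is sequentially strong–weak closed.

Admissibility gives $\sum_{i,j}\lambda_i\lambda_j\langle x^j,v^i\rangle\le-t^2$. Also $\langle x^j,e\rangle=0$ and $\langle x,e\rangle=-\gamma\langle d,e\rangle$. Hence

$$\sum_{j\ge1}\lambda_j\phi_j\ge-2t-\langle x,v-\mu e\rangle+t^2=(1-t)^2+\phi_0-\gamma\mu\langle d,e\rangle. \tag{17}$$

It follows that

$$\xi\cdot\phi\ge(1-t)^2+(1+\mu)\big[\gamma\|v\|_*^2-(\|w\|+\gamma\|e\|_*)\|v\|_*-1\big].$$

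The bracket is bounded below. It is positive for large $\mu$, uniformly in $\lambda$, because $\|v\|_*\ge\mu\operatorname{dist}(e,\operatorname{span}\{v^j\})$. So there exists $L>0$ such that $\xi\cdot\phi>0$ whenever $\mu+t\ge L$ and $\phi\in F(\xi)$.

Let $K=\{\xi\in\mathbb R_+^k:\mu+t\le L\}$. Apply Kakutani's theorem to

$$(\xi,\phi)\mapsto\Big(\operatorname*{argmin}_{\xi'\in K}\ \xi'\cdot\phi\Big)\times F(\xi)$$

on the product of $K$ with a closed ball containing $F(K)$. We obtain $\xi\in K$ and $\phi\in F(\xi)$ with $(\xi'-\xi)\cdot\phi\ge0$ for all $\xi'\in K$.

The choice $\xi'=0$ gives $\xi\cdot\phi\le0$, so $\mu+t<L$. Each coordinate of $\xi$ can therefore be increased within $K$, which gives $\phi\ge0$. Consequently $\mu\phi_0=0$ and $\lambda_j\phi_j=0$ for all $j$.

If $\mu>0$, then $\phi_0=0$. If $\mu=0$, then (17) gives $\phi_0\le0$, so again $\phi_0=0$. The relations $\phi_0=0$ and $\phi_j\ge0$ say that the enlarged family is admissible, and (17) reduces to (16). $\square$

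**Theorem 4.** *Let $B$ be reflexive, $N\ge1$, $\gamma_1,\dots,\gamma_N>0$ and $n=N(N+1)$. Then:*

*i) $\mathcal E_N(B)\le1/s_N^2\le2/\Gamma_N$.*

*ii) If $B^*$ has a subspace at Banach–Mazur distance at most $D$ from $\ell_1^n$, then $\mathcal E_N(B)\ge1/(D^2s_N^2)$.*

*iii) If $B$ is infinite dimensional, then $\mathcal E_N(B)\ge1/\Gamma_N$.*

*Proof.* Item (i) follows from Theorem 1.

For (ii) and (iii), fix a method. When it presents $w^k$, we choose $e^k$ as described below and answer with the pair $(x^k,v^k)$ given by Lemma 2 for $w^k,\gamma_k,e^k$. Each $v^k$ is then a nonnegative combination of $e^1,\dots,e^k$. At the end we find $\bar x$ with

$$\|\bar x\|\le R,\qquad\langle\bar x,v^k\rangle\le-1\quad(1\le k\le N), \tag{18}$$

where $R$ is specified in advance and does not depend on the method.

Given (18), the $N$ answers together with $(\bar x,0)$ form a monotone set. Any maximal monotone extension of it has the zero $\bar x$, and our answers solve its subproblems. Moreover, (18) implies $\|v^k\|_*\ge1/R$ for all $k$. Therefore $\mathcal E_N(B)\ge1/R^2$.

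ii) Take $R=Ds_N$. Identify the given subspace $E$ with $\mathbb R^n$ so that $D^{-1}|v|_1\le\|v\|_*\le|v|_1$. Split the coordinates into $N$ blocks of size $N+1$. Choose $e^k$ supported on the $k$-th block, with $|e^k|_1=1$, and vanishing at $w^k,x^1,\dots,x^{k-1}$. This is possible because there are only $k\le N$ linear conditions.

Put $r_k=|v^k|_1$, which is positive since $\langle x^k,v^k\rangle=-1$. The norm $|\cdot|_1$ is additive on the cone generated by the $e^j$. So at step $k$ we have $\mu=r_k-\sum_j\lambda_jr_j$, and also $\langle d,e^k\rangle\le r_k$. Then (16) gives

$$(1-t)^2\le\gamma_kr_k\Big(r_k-\sum_j\lambda_jr_j\Big). \tag{19}$$

We claim that $r_k\ge1/s_k$. For $k=1$ we have $t=0$, and the claim is (19). For $k\ge2$, the inductive hypothesis and monotonicity of $\{s_j\}$ give $\sum_j\lambda_jr_j\ge t/s_{k-1}$. Put $a=(1-t)/r_k$ and divide (19) by $r_k^2$ to get

$$a^2+\frac{\gamma_k}{s_{k-1}}\,\frac{t}{r_k}\le\gamma_k.$$

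Hence $a\le\sqrt{\gamma_k}$, and by (3),

$$\frac1{r_k}=a+\frac t{r_k}\le a+s_{k-1}\Big(1-\frac{a^2}{\gamma_k}\Big)\le s_k.$$

This proves the claim.

The signs of the coordinates of $e^1+\dots+e^N$ define a linear functional $g$ on $E$ with $g(v^k)=r_k$ and $|g(v)|\le|v|_1\le D\|v\|_*$. By the Hahn–Banach theorem and reflexivity, $-s_Ng$ extends to some $\bar x\in B$ with $\|\bar x\|\le Ds_N$. Since $s_Nr_k\ge1$, (18) holds.

iii) Fix $D>1$, and put

$$\omega=D\sqrt{D^2-1},\qquad R=\sqrt{\Gamma_N}+\omega\sqrt N\sum_{k\le N}\sqrt{\gamma_k}.$$

By Dvoretzky's theorem [7], $B^*$ has a subspace $E$ of dimension $2N$ with an inner product $(\cdot,\cdot)$ whose norm satisfies $|v|\le\|v\|_*\le D|v|$. Choose $e^k\in E$ with $|e^k|=1$, orthogonal to $e^1,\dots,e^{k-1}$, and vanishing at $w^k,x^1,\dots,x^{k-1}$. These are $2k-1<2N$ linear conditions.

For $v\in E$ and $d\in J_*(v)$, let $\hat d\in E$ represent the restriction of $d$ to $E$. Then $|\hat d|\le D\|v\|_*$ and $(\hat d,v)=\|v\|_*^2$, so

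$$|\hat d-v|^2\le(D^2-1)\|v\|_*^2\le\omega^2|v|^2.$$

At step $k$ this gives $\langle d,e^k\rangle\le\mu+\omega|v^k|$, where $\mu=(e^k,v^k)$. By (16),

$$|1-t|\le\sqrt{\gamma_k}\,\big(\mu+\omega|v^k|\big). \tag{20}$$

Define $g^0=0$ and $g^k=g^{k-1}+\sqrt{\gamma_k}\big(e^k+\omega\sum_{j\le k}e^j\big)$. We show by induction that $(g^k,v^j)\ge1$ for $j\le k$. For $j<k$ this holds because $g^k-g^{k-1}$ and $v^j$ have nonnegative coordinates in the orthonormal system $\{e^i\}$. For $j=k$, we use $|v^k|\le\sum_{i\le k}(e^i,v^k)$ and (20) to get

$$(g^k,v^k)\ge t+\sqrt{\gamma_k}\,\big(\mu+\omega|v^k|\big)\ge t+|1-t|\ge1.$$

Since $|g^N|\le R$ and $|v|\le\|v\|_*$ on $E$, a norm preserving extension of $-(g^N,\cdot)$ is a point $\bar x\in B$ satisfying (18). Letting $D\downarrow1$, we have $R^2\to\Gamma_N$, which proves (iii). $\square$

**Corollary 1.** *For all $N$ and all positive $\gamma_1,\dots,\gamma_N$, the maximum of $\mathcal E_N(B)$ over reflexive Banach spaces equals $1/s_N^2$. It is attained by $\ell_\infty^{N(N+1)}$, and for all $N$ at once by the $\ell_2$-sum of the spaces $\ell_\infty^m$, $m\ge1$. Moreover, $\mathcal E_N(\ell_p)$ and $\mathcal E_N(L^p[0,1])$ tend to $1/s_N^2$ as $p\to\infty$.*

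*Proof.* Apply Theorem 4(i) and (ii), with $D=1$ for the first two spaces and $D=(N(N+1))^{1/p}$ for the last two. $\square$

The residual bound in Theorems 1 and 3(b) therefore cannot be lowered for any $N$, even over the class of uniformly convex and uniformly smooth spaces. For bounded parameters with $\Gamma_k\to\infty$, the bound $2R/\tau_k$ of Algorithm 2 is asymptotic to $R/s_k^2$, so relative errors and strong convergence cost nothing in the leading constant.

For constant parameters, the lower bound in Theorem 4(iii) is attained in Hilbert spaces [16, 20]. We do not determine $\mathcal E_N(L^p[0,1])$ for a fixed $p\in(1,\infty)$ other than $2$; Theorem 4 places it between $1/\Gamma_N$ and $1/s_N^2$.
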